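# The Multi-Period Mean-Variance Frontier Under General Gaussian Correlation Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the computational complexity of the unconstrained multi-period mean-variance (MV) problem with serially correlated Gaussian returns, when the horizon $T$ is part of the input. With one risky and one risk-free asset, approximating the slope $S$ of the efficient frontier from the mean and covariance of the returns is PSPACE-complete. Hardness holds even for an error factor $e^{cT}$ in $1+S^2$, where $c>0$ is absolute. The hard markets are nonstationary, but they have mean zero and a well-conditioned covariance matrix that is entrywise as close to the identity as desired. Unless PSPACE collapses to the third level of the polynomial hierarchy, policies given by polynomial-size circuits cannot attain even a fraction $e^{-cT}$ of the optimal value in all such markets. If nonzero means are allowed, it is also PSPACE-hard to find the sign of the first optimal trade, or to approximate the minimum-variance point of the asset-liability frontier. The slope remains hard to approximate with two risky assets and no risk-free asset, and for stable bivariate autoregressions whose order, coefficients and initial values are unrestricted.

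**Keywords** Asset-liability management, computational complexity, dynamic programming, Gaussian returns, mean-variance, serial correlation.

## 1 Introduction

The mean-variance (MV) model of Markowitz [1] is widely used partly because its efficient frontier is found by solving a linear system. Li and Ng [2] showed that the multi-period model is equally tractable when returns are independent over time. Leippold, Trojani and Vanini [3] did the same for the asset-liability model.

Serial correlation has been treated through backward recursions of conditional expectations, both in quadratic hedging [4, 5] and in portfolio selection [6, 7]. Wu, Wu and Lin [8] gave such recursions for assets and a liability with arbitrary correlation, and expressed the optimal policy and the frontier through them. They evaluated the recursions on a four-period scenario tree and left practical implementation open. Such trees grow exponentially with the horizon, so the question is whether the frontier can be obtained efficiently from the correlation structure at all.

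The natural test case is a jointly Gaussian market, which its mean and covariance specify completely. For exponential utility and one risky asset, Dolinsky and Zuk [9] solve this case by one matrix inversion, whatever the covariance. The MV problem is an unconstrained least squares problem, and one might expect it to be no harder.

In this paper, we show that it is as hard as any problem solvable in polynomial space. Let $S$ be the slope of the frontier, that is, the largest Sharpe ratio of a dynamic policy over $T$ periods.

- For one risky asset with Gaussian returns, approximating $1+S^2$ within a factor $e^{cT}$ is PSPACE-complete (Theorem 3.7). The hard markets are nonstationary, with mean zero, covariance eigenvalues in $[1/30,30]$, and arbitrarily small pairwise correlations. On this class a factor $30^T$ is trivial, so the exponent has the best possible order.
- Unless $\mathrm{PSPACE}=\Sigma_3^p$, these markets do not all have approximately optimal policies of polynomial circuit size, however much time is spent on designing them (Theorem 3.9).
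- If nonzero means are allowed, it is PSPACE-hard to decide whether the first trade is a purchase or a sale. With a liability, it is PSPACE-hard to approximate either coordinate of the minimum-variance point (Theorem 3.10).
- The slope is also hard to approximate in the model of [8] with two risky assets only (Corollary 3.11), and for stable bivariate autoregressions with unrestricted order, coefficients and initial values (Theorem 3.12).

Thus, unless $\mathrm P=\mathrm{PSPACE}$, the formula of Li and Ng has no extension to general Gaussian correlation that can be evaluated in polynomial time, even approximately.

The closest hardness results that we know concern different models. PSPACE-hardness is known for games against nature [10], partially observed Markov decision processes [11], and multistage stochastic programs whose probabilities depend on earlier decisions [12]. Two-stage stochastic linear programming is #P-hard [12, 13], and MV optimization in Markov decision processes is NP-hard [14]. Recent work on nested conditional expectations, such as [15], uses a sampling model. In our problem the returns are exogenous, fully observed and Gaussian, the objective is convex and quadratic, and the positions are unconstrained.

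The proof rests on one observation. When a signal arrives in a single period, the MV recursion behaves as if an adversary had chosen its value. When the same signal accumulates over many trading periods, the recursion behaves as if the investor had chosen it. A covariance matrix can therefore encode a game with alternating moves. The passage from exponential averages to games is familiar from risk-sensitive control [16], and the accuracy of frequent discrete hedging is studied in [17]. We also use the hardness theorem of Condon, Feigenbaum, Lund and Shor [18] and the standard not-all-equal encoding of clauses [19].

Section 2 states the model. Section 3 gives the results, with three longer proofs deferred to the Appendix. Section 4 illustrates the mechanism, and Section 5 concludes.

## 2 Formulation

Trading takes place at times $t=0,\dots,T-1$, and the risk-free asset has gross return $1$. In period $t$ the risky assets have excess return vector $d_t$ and the liability has return $p_t$. Let $\mathcal F_t$ be generated by $(d_s,p_s)_{s<t}$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A policy is a sequence of $\mathcal F_t$-measurable positions $u_t$. Its gain is $G_t=\sum_{s<t}u_s^{\mathrm T}d_s$, and we require $\mathbb E G_T^2<\infty$. For $\omega>0$, the problem is

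$$
(\mathcal P_f):\quad \min_u\ \omega\operatorname{Var}[x_T-l_T]-\mathbb E[x_T-l_T],\qquad x_t=x_0+G_t,\quad l_{t+1}=p_tl_t .
$$

**Assumption 2.1** The variables $(d_t,p_t)_{t<T}$ are jointly Gaussian, and $\operatorname{Cov}[d_t\mid\mathcal F_t]\succ0$. Their mean and covariance are rational, are written in binary, and form the input.

Unless we say otherwise, there is one risky asset and no liability, that is, $l_0=0$ and $p_t=1$.

We recall the solution in [8, Section 3.2]. Starting from $\rho_T=\zeta_T=1$ and $\eta_T=-1$, let

$$
\rho_t=\min_a\mathbb E_t\big[\rho_{t+1}(1-a^{\mathrm T}d_t)^2\big]. \tag{1}
$$

Then $0<\rho_t\le1$. The minimizer is $a_t=M_t^{-1}\mathbb E_t[\rho_{t+1}d_t]$, where $M_t=\mathbb E_t[\rho_{t+1}d_td_t^{\mathrm T}]$. Let further

$$
\begin{aligned}
\eta_t&=\mathbb E_t[p_t\eta_{t+1}]-a_t^{\mathrm T}\mathbb E_t[p_t\eta_{t+1}d_t],\\
\zeta_t&=\mathbb E_t[p_t^2\zeta_{t+1}]-\mathbb E_t[p_t\eta_{t+1}d_t]^{\mathrm T}M_t^{-1}\mathbb E_t[p_t\eta_{t+1}d_t].
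\end{aligned}\tag{2}
$$

The efficient frontier is $(\mathbb E[x_T-l_T]-E_{\min})^2=S^2(\operatorname{Var}[x_T-l_T]-V_{\min})$, where

$$
1+S^2=\frac1{\rho_0},\qquad E_{\min}=x_0+\frac{\eta_0}{\rho_0}l_0,\qquad V_{\min}=\Big(\zeta_0-\frac{\eta_0^2}{\rho_0}\Big)l_0^2. \tag{3}
$$

By (1), $\mathbb E_t[\rho_{t+1}(1-G_{t+1})^2]\ge\rho_t(1-G_t)^2$, with equality for the policy $u_t=a_t(1-G_t)$. Hence

$$
\rho_0=\min_u\mathbb E(1-G_T)^2. \tag{4}
$$

Without a liability, the optimal policy of $(\mathcal P_f)$ is this policy multiplied by $1/(2\omega\rho_0)$, and the maximum of $\mathbb EG_T-\omega\operatorname{Var}G_T$ is $S^2/(4\omega)$.

**Remark 2.2** Each step of (1) is monotone in $\rho_{t+1}$ and commutes with multiplication by positive constants. It therefore never increases a uniform error in $\log\rho_{t+1}$. If $\rho_{t+1}$ is $\mathcal F_t$-measurable and $d_t$ is conditionally $N(\theta,I)$, then $\rho_t=\rho_{t+1}/(1+|\theta|^2)$.

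**Remark 2.3** Multiplying the excess returns by positive constants does not change $S$. The unit noise variances used below are only a normalization.

Throughout, $\varepsilon,\varepsilon_t,\varepsilon_t'$ are independent standard normal variables, $C$ is an absolute constant that may change between occurrences, and "poly" is a polynomial in the input length. See [19] for the complexity classes.

## 3 The Complexity of the Frontier and the Optimal Policy

### 3.1 The Game Behind Problem $(\mathcal P_f)$

For a positive function $f$ on $\mathbb R$ with Lipschitz logarithm, define

$$
\mathcal Af(z)=\min_a\mathbb E\big[f(z+\varepsilon)(1-a\varepsilon)^2\big],\qquad \mathcal Hf(z)=\mathbb Ef(z+\varepsilon).
$$

The operator $\mathcal A$ is one step of (1) when the return is white noise and $\rho_{t+1}$ is a function of a running sum of returns. The next two lemmas show that one application of $\mathcal A$ computes a minimum, while many applications compute a maximum.

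**Lemma 3.1** *Let $V:\mathbb R\to\mathbb R$ be $6$-Lipschitz and $n\ge1$. Put $f(z)=\exp(-n^2V(z/n))$ and $v=\min_y\{V(y)+y^2/2\}$. Then*

$$
e^{-n^2v-Cn}\le\mathcal Af(0)\le\mathcal Hf(0)\le Cn\,e^{-n^2v}.
$$

*Proof* The middle inequality follows by taking $a=0$. Since $v\le V(0)$, we have $V(y)+y^2/2-v\ge\max\{0,\,y^2/2-6|y|\}$. Therefore

$$
\mathcal Hf(0)=\frac n{\sqrt{2\pi}}\int e^{-n^2(V(y)+y^2/2)}dy\le n\,e^{-n^2v}\int e^{6|y|-y^2/2}dy .
$$

For the first inequality, let $y^*$ be a minimizer, so that $|y^*|\le12$. On $I=[ny^*,ny^*+1]$ the function $n^2V(z/n)+z^2/2$ is $19n$-Lipschitz, and hence is at most $n^2v+19n$. Moreover,

$$
\min_a\int_I(1-az)^2dz=\frac{1}{12\int_Iz^2dz}\ge\frac1{12(13n)^2}.
$$

Restricting the expectation in $\mathcal Af(0)$ to $I$ gives the bound. ∎

**Lemma 3.2** *Let $V$ be $6$-Lipschitz, and let $n\ge1$ and $h\ge6$ be integers. Put $M=n^2h^2$, $f(z)=\exp(-n^2V(z/(n^2h)))$ and $v=\max_y\{V(y)-y^2/2\}$. Then*

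$$
\big|\log\mathcal A^Mf(0)+n^2v\big|\le C\,(n+n^2/h^2).
$$

*Proof* For positive $g$, the Cauchy–Schwarz inequality gives

$$
1=(\mathbb E[1-a\varepsilon])^2\le\mathbb E\Big[\frac{(1-a\varepsilon)^2}{g(z+\varepsilon)}\Big]\,\mathcal Hg(z).
$$

Thus $\mathcal A(1/g)\ge1/\mathcal Hg$, and by iteration $\mathcal A^Mf\ge1/\mathcal H^M(1/f)$. Lemma 3.1, applied to $-V$, gives $\mathcal H^M(1/f)(0)=\mathbb Ee^{n^2V(\varepsilon/n)}\le Cne^{n^2v}$. This proves the lower bound on $\mathcal A^Mf(0)$.

For the upper bound, put $\kappa=6/h\le1$. Consider the bounded positive smooth functions $g$ with $|g'|\le\kappa g$ and $|g''|\le\kappa^2g$. This class is preserved by $\mathcal H$. We claim that its members satisfy

$$
\mathcal A(1/g)\le(1+C\kappa^4)/\mathcal Hg. \tag{5}
$$

Fix $z$, and write $\bar g=\mathcal Hg(z)$, $R=g(z+\varepsilon)-g(z)-g'(z)\varepsilon$ and $r=R-\mathbb ER$. For $a=-g'(z)/\bar g$ we have $1-a\varepsilon=(g(z+\varepsilon)-r)/\bar g$. Since $\mathbb Er=0$,

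$$
\mathbb E\Big[\frac{(1-a\varepsilon)^2}{g(z+\varepsilon)}\Big]=\frac1{\bar g}\Big(1+\frac1{\bar g}\,\mathbb E\Big[\frac{r^2}{g(z+\varepsilon)}\Big]\Big).
$$

Now $e^{-|\varepsilon|}\le g(z+\varepsilon)/g(z)\le e^{|\varepsilon|}$, so $\bar g\ge g(z)/C$. Taylor's formula gives $|R|\le\kappa^2g(z)\varepsilon^2e^{|\varepsilon|}$. These bounds prove (5).

Let $y^*$ be a maximizer, so that $|y^*|\le12$, and put $z^*=n^2hy^*$. The function $g(z)=1/\cosh(\kappa(z-z^*))$ belongs to the class above. As $\log f$ is $\kappa$-Lipschitz, $f\le2f(z^*)/g$. Applying (5) $M$ times gives

$$
\mathcal A^Mf(0)\le\frac{2e^{-n^2V(y^*)}e^{CM\kappa^4}}{\mathcal H^Mg(0)}.
$$

Finally, $M\kappa^4=6^4n^2/h^2$, and

$$
\mathcal H^Mg(0)=\mathbb Eg(nh\varepsilon)\ge\frac{\mathbb P(|\varepsilon-ny^*|\le1/(6n))}{\cosh1}\ge\frac{e^{-n^2(y^*)^2/2}}{Cn}.
$$

The upper bound follows. ∎

A *logarithmic game* $\mathcal G$ has real variables $y_1,\dots,y_k$. Each is owned by the *investor* or by the *market* and has a positive integer weight $w_i$. The game also has a list of rational affine forms, with repetitions allowed,

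$$
\theta_j(y)=b_{j0}+\sum_{i=1}^kb_{ji}y_i\quad(1\le j\le J),\qquad\text{such that}\quad\sum_j|b_{ji}|\le6w_i^2\quad(1\le i\le k). \tag{6}
$$

The variables are chosen in order by their owners. The investor maximizes, and the market minimizes,

$$
\Phi(y)=\sum_j\log(1+\theta_j(y)^2)+\sum_{\text{market}}\frac{w_i^2y_i^2}2-\sum_{\text{investor}}\frac{w_i^2y_i^2}2 .
$$

Put $V_k=\sum_j\log(1+\theta_j^2)$. Let $V_{i-1}=\min_{y_i}\{V_i+w_i^2y_i^2/2\}$ for a market variable and $V_{i-1}=\max_{y_i}\{V_i-w_i^2y_i^2/2\}$ for an investor variable. The value of the game is $\operatorname{val}(\mathcal G)=V_0$. Since $\log(1+x^2)$ is $1$-Lipschitz, $V_k$ is $6w_i^2$-Lipschitz in $y_i$, and so are $V_i,\dots,V_{k-1}$. Write $W=\sum_iw_i^2$.

Given integers $\nu\ge1$ and $h\ge6$, put $N=\nu^2$ and define a Gaussian market in two phases.

- The first phase has $k$ consecutive blocks, in which $d_t=\varepsilon_t$. For a market variable, block $i$ is a single period and $y_i=\varepsilon_t/(\nu w_i)$. For an investor variable, block $i$ has $Nw_i^2h^2$ periods, and $y_i$ is the sum of their returns divided by $Nw_i^2h$.
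- The second phase has $N$ periods for each form $\theta_j$, in which $d_t=\theta_j(y)+\varepsilon_t$.

In both cases $y_i\sim N(0,1/(Nw_i^2))$. Assumption 2.1 holds, and $T\le N(h^2W+J)$. Let $t_i$ be the time at which block $i$ ends, with $t_0=0$.

**Theorem 3.3** *There is an absolute constant $C_0$ such that, with $\xi=C_0W(\nu^{-1}+h^{-2})$,*

$$
\big|\log\rho_{t_i}+NV_i(y_1,\dots,y_i)\big|\le\xi N,\qquad 0\le i\le k. \tag{7}
$$

*In particular, $|N^{-1}\log(1+S^2)-\operatorname{val}(\mathcal G)|\le\xi$. If $y_1$ is a market variable, (7) for $i=0$ also holds with $\mathbb E\rho_1$ in place of $\rho_0$.*

*Proof* By Remark 2.2, $\rho_{t_k}=\prod_j(1+\theta_j(y)^2)^{-N}=e^{-NV_k}$. Now fix $y_1,\dots,y_{i-1}$, and put $n=\nu w_i$ and $V=V_i(y_1,\dots,y_{i-1},\cdot)/w_i^2$. This function is $6$-Lipschitz.

Running (1) backward through block $i$ from $e^{-NV_i}$ gives $\mathcal Af(0)$ of Lemma 3.1 for a market variable, and $\mathcal A^Mf(0)$ of Lemma 3.2 for an investor variable. In either case the logarithm of the result differs from $-NV_{i-1}$ by at most $C(\nu w_i+Nw_i^2/h^2)$. By Remark 2.2 these errors add, which proves (7). The last assertion uses the bounds on $\mathcal Hf(0)$ in Lemma 3.1. ∎

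### 3.2 The Slope of the Efficient Frontier

Let $\varphi$ be a quantified Boolean formula in prenex form with $m$ clauses of three literals each. Literals and clauses may be repeated, and unused variables are deleted. Two players set the variables in the order of quantification. Let $\operatorname{val}(\varphi)$ be the largest number of satisfied clauses that the existential player can guarantee. We use the gap form of the MAX Q3SAT theorem.

**Lemma 3.4** (Condon, Feigenbaum, Lund and Shor [18]) *There is $\epsilon_*\in(0,1)$ such that it is PSPACE-hard to distinguish $\operatorname{val}(\varphi)=m$ from $\operatorname{val}(\varphi)\le(1-\epsilon_*)m$.*

We represent true by $1$ and false by $-1$. For real $y$, let $\hat y$ be a nearest point of $\{-1,1\}$.

**Lemma 3.5** *There is an absolute constant $\gamma\in(0,1/30)$ with the following property. From $\varphi$ one can construct in polynomial time a logarithmic game $\mathcal G_\varphi$ with $W\le40m$, $m\le J\le212m$, $|b_{j0}|\le2$, $\sum_{i\ge1}|b_{ji}|\le1$, and*

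$$
\operatorname{val}(\mathcal G_\varphi)=c_\varphi+2\gamma\operatorname{val}(\varphi). \tag{8}
$$

*Here $c_\varphi\ge0$ can be computed to polynomially many digits in polynomial time. If the first variable of $\varphi$ is universal, then $U(y)=V_1(y)+w_1^2y^2/2$ satisfies*

$$
U(\pm1)=c_\varphi+2\gamma\operatorname{val}(\varphi|_{y_1=\pm1}),\qquad U(y)\ge U(\hat y)+(y-\hat y)^2/60. \tag{9}
$$

*Proof* Give the existential variables to the investor and the universal ones to the market. Each literal is a form $\pm y_i$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, add an investor variable $z$, played after all original variables, and consider the triples

$$
(\ell_1,\ell_2,z),\qquad(-z,\ell_3,-1).
$$

Each triple contains three pairs, so there are $6m$ pairs in all. At a Boolean point, let $Z$ count the pairs with unequal entries. A triple contributes $0$ if it is constant and $2$ otherwise. If the clause is satisfied, some $z$ makes both triples nonconstant. If it is not, exactly one triple is nonconstant for either $z$. The Boolean game with payoff $Z$ therefore has value $2m+2\operatorname{val}(\varphi)$.

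Let $o_i$ be the number of occurrences of $y_i$ in the pairs, so that $\sum_io_i=10m$. Let $w_i$ be the least positive even integer with $w_i^2\ge o_i$. Then $w_i^2\le4o_i$. Put $\beta_1=257/32$ and $\beta_2=255/32$, so that $\beta_1^2-\beta_2^2=1$ and $\beta_2^2>60$. The forms of the game are:

- $w_i^2$ copies of $y_i$, for each investor variable;
- $5w_i^2/2$ copies each of $y_i-2$ and $y_i+2$, for each market variable;
- $(s-\beta_1)/\beta_2$ and $(s+\beta_1)/\beta_2$, for each pair, where $s$ is the average of its two entries.

Condition (6) and the stated size bounds follow directly.

The terms of $\Phi$ from the first two items, together with the quadratic terms, are $-w_i^2\psi_I(y_i)$ for the investor and $w_i^2\psi_M(y_i)$ for the market, where

$$
\psi_I(y)=\frac{y^2}2-\log(1+y^2),\qquad\psi_M(y)=\frac{y^2}2+\frac52\log(y^4-6y^2+25).
$$

Both functions are even, and

$$
\psi_I'(y)=(y-1)\frac{y(y+1)}{1+y^2},\qquad\psi_M'(y)=(y-1)\frac{y(y+1)(y^2+5)}{y^4-6y^2+25}.
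$$

For $y\ge0$, both fractions are at least $\min\{y,1\}/5$. Integration gives

$$
\psi(y)-\psi(1)\ge(y-\hat y)^2/30,\qquad\psi\in\{\psi_I,\psi_M\}. \tag{10}
$$

A pair with average $s$ contributes

$$
\chi(s)=\log\frac{(s^2-1)^2+4\beta_1^2\beta_2^2}{\beta_2^4}.
$$

Its derivative vanishes at $0$ and $\pm1$, which are the values of $s$ at Boolean points. Also $|\chi''|\le4/\beta_2^2$, because $|(\log(1+x^2))''|\le2$. Put $\gamma=\chi(0)-\chi(1)=\log(1+1/(4\beta_1^2\beta_2^2))$.

Suppose that rounding moves the entries of a pair by $e$ and $e'$. Then $s$ moves by $(e+e')/2$, and by Taylor's formula $\chi(s)$ changes by at most $(e^2+e'^2)/60$. Hence

$$
\Big|\sum_{\text{pairs}}\chi(s)-6m\chi(1)-\gamma Z(\hat y)\Big|\le\frac1{60}\sum_iw_i^2(y_i-\hat y_i)^2. \tag{11}
$$

Let $c=6m\chi(1)+\sum_{\text{market}}w_i^2\psi_M(1)-\sum_{\text{investor}}w_i^2\psi_I(1)$, which is nonnegative. Suppose the investor plays only $\pm1$ and follows an optimal Boolean strategy against the rounded moves of the market. By (10) and (11),

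$$
\Phi(y)\ge c+\gamma\big(2m+2\operatorname{val}(\varphi)\big)+\frac1{60}\sum_{\text{market}}w_i^2(y_i-\hat y_i)^2 .
$$

If instead the market plays in this way, the same estimates give $\Phi(y)\le c+\gamma(2m+2\operatorname{val}(\varphi))$. This proves (8) with $c_\varphi=c+2\gamma m$. Using the same strategies after the first move proves (9). ∎

The next lemma gives the matching upper bound on the complexity. Its proof is in Appendix A.1.

**Lemma 3.6** *Let $(d_0,\dots,d_{T-1})\sim N(\mu,\Sigma)$ with $\Sigma\succ0$. Then $\rho_0\ge2^{-\mathrm{poly}}$. For $k$ given in unary, $\rho_0$ can be computed with relative error $2^{-k}$ in polynomial space. Moreover, some policy has $\mathbb E(1-G_T)^2\le2\rho_0$ and $\max_t\mathbb EG_t^2\le2^{\mathrm{poly}}$.*

For $\tau>0$, let $\mathcal C_\tau$ be the set of rational covariance matrices $\Sigma$, of any size $T$, with eigenvalues in $[1/30,30]$ and with all entries of $\Sigma-I$ at most $\tau$ in absolute value.

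**Theorem 3.7** *There is an absolute constant $\delta>0$ such that, for every fixed $\tau>0$, the following promise problem is PSPACE-complete. Given $\Sigma\in\mathcal C_\tau$ and a rational $\alpha>0$, for one risky asset with excess returns $N(0,\Sigma)$, distinguish*

$$
1+S^2\ge e^{(\alpha+\delta)T}\qquad\text{from}\qquad1+S^2\le e^{\alpha T}.
$$

*In particular, approximating $1+S^2$ within a factor $e^{\delta T/3}$ is PSPACE-hard.*

*Proof* Membership in PSPACE follows from Lemma 3.6. For hardness, take $\varphi$ as in Lemma 3.4 and put $D=\gamma\epsilon_*m$. By (8), $\operatorname{val}(\mathcal G_\varphi)$ equals $c_\varphi+2\gamma m$ in the first case of that lemma and is smaller by at least $2D$ in the second.

We first remove the constant terms from the forms. Add an investor variable $y_0$, played first, with weight $w_0=\lceil\sqrt{C_1m}\rceil$. Replace each $b_{j0}$ by $b_{j0}y_0$, and add $w_0^2$ copies of the form $y_0$. Put $B=\sum_j|b_{j0}|\le424m$, the sum being over the old forms. If $C_1\ge424$, the new game $\mathcal G'$ satisfies (6).

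Let $F(y_0)$ be the value of $\mathcal G_\varphi$ with constant terms $b_{j0}y_0$. It is $B$-Lipschitz, and it is even, as one sees by changing the signs of all variables. Since $\operatorname{val}(\mathcal G')=\max_{y_0}\{F(y_0)-w_0^2\psi_I(y_0)\}$, inequality (10) gives

$$
0\le\operatorname{val}(\mathcal G')+w_0^2\psi_I(1)-\operatorname{val}(\mathcal G_\varphi)\le\max_{e\ge0}\Big\{Be-\frac{w_0^2e^2}{30}\Big\}=\frac{15B^2}{2w_0^2}.
$$

Choose the absolute constant $C_1$ so that the last quantity is at most $D/4$.

The game $\mathcal G'$ has $W,J\le Cm$. We can therefore fix an absolute constant $h$ such that $\xi\le D/4$ in Theorem 3.3 for all $\nu$ above an absolute constant. Put $c'=c_\varphi+2\gamma m-w_0^2\psi_I(1)$, so that $c'\ge2D$. In the market built from $\mathcal G'$, the number $N^{-1}\log(1+S^2)$ is at least $c'-D/4$ in the first case and at most $c'-3D/2$ in the second.

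Compute a rational $\alpha$ with $\alpha T/N\in[c'-3D/2,\,c'-5D/4]$. Then $\log(1+S^2)\ge\alpha T+DN$ in the first case and $\log(1+S^2)\le\alpha T$ in the second. As $T\le N(h^2W+J)\le CmN$, we have $DN\ge\delta T$ for an absolute $\delta>0$ that does not depend on $\nu$.

It remains to check the covariance. The returns have mean zero and satisfy $d=(I+K)\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon=(\varepsilon_t)_{t<T}$. The matrix $K$ maps first-phase noise to second-phase conditional means, so $K^2=0$. In each form of $\mathcal G'$, the absolute values of the coefficients sum to at most $3$. By the Cauchy–Schwarz inequality and (6),

$$
|K\boldsymbol\varepsilon|^2=N\sum_j\theta_j(y)^2\le18\sum_iNw_i^2y_i^2\le18|\boldsymbol\varepsilon|^2 .
$$

The last step holds because the numbers $\nu w_iy_i$ are inner products of $\boldsymbol\varepsilon$ with orthonormal vectors. Both $I+K$ and its inverse $I-K$ thus have norm at most $1+\sqrt{18}<\sqrt{30}$. So the eigenvalues of $\Sigma=(I+K)(I+K)^{\mathrm T}$ lie in $[1/30,30]$.

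Each row of $K$ has Euclidean norm at most $3/\nu$, so the entries of $\Sigma-I$ are bounded by $3/\nu+9/\nu^2$. Take $\nu\ge3$ to be a sufficiently large constant depending on $\tau$. The construction takes polynomial time. ∎

The reduction has $T\ge m$. When we use it below, we may therefore assume that $T$ exceeds any fixed constant.

**Remark 3.8** The exponent has the best possible order. For $\Sigma\in\mathcal C_\tau$, the density of $N(0,I/30)$ is at most $30^T$ times that of $N(0,\Sigma)$. Under the former law $\rho_0=1$, so (4) gives $1\le1+S^2\le30^T$ under the latter. Thus the growth rate $T^{-1}\log(1+S^2)$ lies in a fixed interval, and it is PSPACE-hard to locate it within a fixed additive error.

### 3.3 The Optimal Policy and the Liability

One might hope to trade well without knowing the frontier. Call a policy *digital of size $s$* if each $u_t$ is a binary number with at most $s$ digits, computed from the earlier returns by a Boolean circuit with at most $s$ gates. The circuit reads these returns after they are clipped to $[-2^s,2^s]$ and rounded down to multiples of $2^{-s}$. This includes regression rules and neural networks evaluated in finite precision. The circuits may depend on the market in any way.

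**Theorem 3.9** *Fix $\tau>0$. Suppose that every market $N(0,\Sigma)$ with $\Sigma\in\mathcal C_\tau$ has a digital policy, of size bounded by a fixed polynomial in the input length, such that*

$$
\mathbb EG_T-\operatorname{Var}G_T\ \ge\ e^{-\delta T/2}\,S^2/4 ,
$$

*where $S^2/4$ is the optimal value of the left side. Then $\mathrm{PSPACE}=\Sigma_3^p$.*

*Proof* We show that the instances constructed in Theorem 3.7 can be decided in $\Sigma_3^p$. Put $\Theta=e^{(\alpha+\delta/2)T}/2$, and assume $T$ is so large that $\Theta\ge16$.

In the first case of that theorem, the assumed policy has $\mathbb EG_T\ge\operatorname{Var}G_T+\Theta/4$. Hence $(\mathbb EG_T)^2\ge\Theta\operatorname{Var}G_T$. The integer $\lambda=\lceil\mathbb EG_T\rceil$ has polynomial length and satisfies $\lambda^2\ge\Theta$. Therefore

$$
X:=1+\mathbb E(\lambda-G_T)^2\le2+\lambda^2/\Theta\le6\lambda^2e^{-(\alpha+\delta/2)T}.
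$$

In the second case, (4) gives $X\ge\lambda^2e^{-\alpha T}$ for every policy and every $\lambda\ge1$. It therefore suffices to guess the circuits and $\lambda$, and to estimate $X$ within a constant factor.

On each cell of the grid of mesh $2^{-s}$, the positions are constant and bounded by $2^s$. The product of $(\lambda-G_T)^2$ and the Gaussian density is thus smooth on each cell, with gradient at most $2^{\mathrm{poly}}$. Its integral outside a box of side $2^{\mathrm{poly}}$ is at most $1/4$. Take a Riemann sum on a dyadic refinement of mesh $2^{-\mathrm{poly}}$ and round its terms. This expresses $X\ge1$, up to an additive error $1/2$, as a known power of two times a sum of nonnegative integers, each computable in polynomial time from an index of polynomial length.

Such a sum is a #P function. By Stockmeyer's theorem [20], every #P function can be approximated within a factor $2$ in deterministic polynomial time with a $\Sigma_2^p$ oracle. The whole procedure therefore lies in $\mathrm{NP}^{\Sigma_2^p}=\Sigma_3^p$. ∎

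The slope $S$ does not depend on the amount of the liability, but the other two parameters in (3) do. They are also hard to approximate, and the first trade is hard to determine.

**Theorem 3.10** *For one risky asset under Assumption 2.1, with nonzero mean returns allowed, each of the following tasks is PSPACE-hard.*

(i) *Without a liability, decide whether the optimal first position $u_0^*$ is positive or negative.*

(ii) *With a liability and $x_0=l_0=1$, distinguish $E_{\min}\ge0.45$ from $E_{\min}\le-0.45$.*

(iii) *With a liability and $l_0=1$, approximate $V_{\min}$ within a factor $2$.*

*In* (ii) *and* (iii) *the liability needs to be random in the first period only.*

The proof makes the best first move of the market depend on the truth of a formula. It is given in Appendix A.2.

### 3.4 Extension to Other Market Models

Problem $(\mathcal P)$ of [8] has no risk-free asset. Its wealth satisfies $x_{t+1}=e_t^{\mathrm T}u_t$ and $\mathbf 1^{\mathrm T}u_t=x_t$, where $e_t$ is the vector of gross returns. By [8, equations (11) and (20)], the asymptotic slope $\widetilde S$ of its frontier satisfies $1/(1+\widetilde S^2)=\min\mathbb E(1-x_T)^2$, where the minimum is taken with $x_0=0$.

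**Corollary 3.11** *For problem $(\mathcal P)$ with two risky assets and nondegenerate jointly Gaussian returns, approximating $1+\widetilde S^2$ within a factor $e^{\delta T/3}$ is PSPACE-hard.*

*Proof* Take $d_t$ from Theorem 3.7, and put $e_t^1=1+\sigma\varepsilon_t'$ and $e_t^2=e_t^1+d_t$ with $0<\sigma\le1$. If $z_t$ is the amount held in the second asset, then $x_{t+1}=x_t+z_td_t+\sigma x_t\varepsilon_t'$. By independence and (1), $\mathbb E_t[\rho_{t+1}(1-x_{t+1})^2]\ge\rho_t(1-x_t)^2$. Hence $\mathbb E(1-x_T)^2\ge\rho_0$.

Conversely, let $z_t$ be the positions of the policy in Lemma 3.6, and put $Y_t=x_t-G_t$. Then

$$
\mathbb EY_{t+1}^2=\mathbb EY_t^2+\sigma^2\mathbb Ex_t^2\le3\,\mathbb EY_t^2+2\sigma^2\mathbb EG_t^2 .
$$

So $\mathbb EY_T^2\le3^T\sigma^2\max_t\mathbb EG_t^2\le\rho_0/2$ for a suitable $\sigma=2^{-\mathrm{poly}}$. This policy has $\mathbb E(1-x_T)^2\le5\rho_0$. Thus $1+\widetilde S^2$ and $1+S^2$ agree within a factor $5$, and Theorem 3.7 applies. ∎

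The example in [8] is a Gaussian autoregression with given initial values. Constant coefficients do not make the problem easy once the order is allowed to grow.

**Theorem 3.12** *Consider $(\mathcal P_f)$ with two risky assets whose excess returns satisfy*

$$
d_t=\sum_{i=1}^q\Psi_id_{t-i}+(\varepsilon_t,\varepsilon_t')^{\mathrm T},\qquad\det\Big(I-\sum_i\Psi_iz^i\Big)\ne0\quad\text{for }|z|\le1 .
$$

*The input consists of the rational matrices $\Psi_1,\dots,\Psi_q$ and initial values $d_{-q},\dots,d_{-1}$, written in binary, and a horizon of at most $q$. Approximating $1+S^2$ within a factor $2$ is PSPACE-hard.*

The proof is in Appendix A.3. Unlike that of Theorem 3.7, it uses numbers of exponential magnitude, although their binary length is polynomial.

## 4 An Illustrative Example

We illustrate Theorem 3.3 with games that can be solved by hand. All limits are taken as $\nu,h\to\infty$.

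### 4.1 The Impact of Rebalancing

Take one variable $y$ of weight $1$ and the single form $\theta_1(y)=y$. The signal $y\sim N(0,1/N)$ is then the conditional mean of the last $N$ returns. If it is revealed in one period,

$$
N^{-1}\log(1+S^2)\to\min_y\{\log(1+y^2)+y^2/2\}=0 .
$$

If it accumulates over $Nh^2$ trading periods,

$$
N^{-1}\log(1+S^2)\to\max_y\{\log(1+y^2)-y^2/2\}=\log2-\tfrac12\approx0.193 .
$$

The added periods have conditional mean zero. The investor uses them to move the shortfall $1-G_t$ onto the rare paths with $|y|\approx1$, where the later premium removes it cheaply.

### 4.2 The Impact of a Myopic Approximation

A common approximation, used for example in [7], replaces $a_t$ by $\mathbb E_td_t/\mathbb E_td_t^2$. In either market above, this policy does not trade in the first phase, and

$$
\mathbb E(1-G_T)=\mathbb E(1-G_T)^2=\mathbb E(1+y^2)^{-N}\to3^{-1/2}.
$$

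Its squared Sharpe ratio therefore tends to $\sqrt3-1$. In the second market, the optimal squared Sharpe ratio grows exponentially in $N$.

### 4.3 The Impact of the Order of Information

Consider the clauses $y_1\vee y_2$ and $\neg y_1\vee\neg y_2$, each padded by repeating a literal. Their value is $2$ under the prefix $\forall y_1\exists y_2$ and $1$ under $\exists y_2\forall y_1$. The two markets given by Lemma 3.5 differ only by an exchange of two blocks of white-noise returns. Their values of $\log(1+S^2)$ nevertheless differ by $(2\gamma+o(1))N$.

By contrast, the optimal expected exponential utility is

$$
-\Big(\det\Sigma\,\prod_t(\Sigma^{-1})_{tt}\Big)^{-1/2}\exp\big(-\mu^{\mathrm T}\Sigma^{-1}\mu/2\big),
$$

by [9, Corollary 1.3]. This expression is invariant under permutations of the periods. Exponential utility does not detect the order of the quantifiers, whereas the MV frontier does.

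## 5 Conclusion

The known recursions describe the MV frontier under any correlation structure, but approximating its slope is PSPACE-complete already for one risky asset with Gaussian returns. The first trade and the minimum-variance point of the asset-liability frontier are PSPACE-hard as well. Unless the polynomial hierarchy collapses, good policies of polynomial size need not exist. Under these standard complexity assumptions, an efficient method with a guarantee must use more than normality, small pairwise correlations and a well-conditioned covariance.

These are worst-case results. The hard markets have Sharpe ratios exponential in the horizon, as do markets with independent identically distributed returns and a nonzero premium. We do not prove hardness for markets with bounded $S$, or for stationary returns whose spectral density is bounded above and below. It would also be useful to know whether the problem becomes tractable when $\Sigma$ is close to the identity in operator norm.

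## Appendix

### A.1 The Proof of Lemma 3.6

The norms of $\mu$, $\Sigma$ and $\Sigma^{-1}$ are at most $2^{\mathrm{poly}}$. Write $d_t=\sigma_t(\theta_t+\varepsilon_t)$, where $\sigma_t>0$ is constant and $\theta_t$ is affine in the earlier innovations. While these innovations lie in $[-1,1]$, we have $|\theta_t|\le2^{\mathrm{poly}}$. Also

$$
\min_a\mathbb E\big[\mathbf 1_{\{|\varepsilon|\le1\}}(1-a(\theta+\varepsilon))^2\big]\ge\frac1{C(1+\theta^2)} .
$$

Backward induction in (1) along such histories gives $\rho_0\ge2^{-\mathrm{poly}}$.

Let $f$ be the joint density of the returns. For a nonnegative function $F$, define

$$
\mathcal IF(z_0,\dots,z_{t-1})=\min_a\int F(z_0,\dots,z_{t-1},z)(1-az)^2dz .
$$

By induction, $\mathcal I^{T-t}f$ is $\rho_t$ times the density of $(d_0,\dots,d_{t-1})$. In particular, $\rho_0=\mathcal I^Tf$.

Put $\beta=2^{-k-3}$, and let $R\ge1+2|\mu|$ be a power of two to be chosen. On the box $[-R,R)^T$, the gradient of $\log f$ is at most $2^{\mathrm{poly}}R$. Divide the box into cells of dyadic side $\Delta=\beta/(2^{\mathrm{poly}}R)$, so that $\log f$ varies by at most $\beta$ on each cell. Let $\tilde f$ vanish outside the box and equal, on each cell, the value of $f$ at its lower corner. Put $\tilde\rho=\mathcal I^T\tilde f$. By monotonicity, $\tilde\rho\le e^\beta\rho_0$.

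Every $\mathcal I^j\tilde f$ is a nonnegative step function on the same grid. On each grid interval, $\int|z|\,dz\le(2/\Delta)\int z^2dz$. For such a step function $F$, the minimizer $a=\int Fz\,dz/\int Fz^2dz$ therefore satisfies $|a|\le2/\Delta$. We take $a=0$ where the denominator vanishes.

Let $\tilde a_t$ be the minimizers that arise in computing $\tilde\rho$, and use the policy $u_t=\tilde a_t(1-G_t)$. Then $1-G_t=\prod_{s<t}(1-\tilde a_sd_s)$ and $\int\tilde f\,(1-G_T)^2=\tilde\rho$. Consequently,

$$
\rho_0\le\mathbb E(1-G_T)^2\le e^\beta\tilde\rho+\mathbb E\Big[\mathbf 1_{\{\max_t|d_t|\ge R\}}\prod_t(1+2|d_t|/\Delta)^2\Big].
$$

By the Cauchy–Schwarz inequality and the Gaussian tail bound, the last term is at most $2^{\mathrm{poly}}R^{2T}\exp(-R^2/2^{\mathrm{poly}})$, with polynomials that do not depend on $R$. It is at most $\beta\rho_0$ for a suitable $R=2^{\mathrm{poly}}$. Thus $|\tilde\rho/\rho_0-1|\le2\beta$ and $\mathbb E(1-G_T)^2\le2\rho_0$. The product formula for $1-G_t$ also gives $\mathbb EG_t^2\le2^{\mathrm{poly}}$.

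It remains to compute $\tilde\rho$. Since the minimum can be restricted to $|a|\le2/\Delta$, the operator $\mathcal I$ is Lipschitz in the supremum norm on these step functions, with constant $2R(1+2R/\Delta)^2$. Rounding all function values to polynomially many digits, while keeping them nonnegative, therefore changes the final result by at most $\beta\rho_0$.

One value of $\mathcal IF$ is $\int F-(\int Fz)^2/\int Fz^2$, or zero if the denominator vanishes. The three integrals are sums over $2R/\Delta$ cells and can be accumulated one cell at a time. A depth-first evaluation has depth $T$ and stores polynomially many bits at each level. ∎

### A.2 The Proof of Theorem 3.10

Deciding whether a quantified formula $\varphi$ with $m$ clauses is true is PSPACE-hard, for instance by Lemma 3.4. Form $\varphi'$ by adding an outermost universal variable $y_1$ and the clause $y_1\vee y_1\vee y_1$. Replace each old clause $\ell_1\vee\ell_2\vee\ell_3$ by two copies each of

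$$
\ell_1\vee\ell_2\vee z,\qquad\neg z\vee\ell_3\vee\neg y_1,
$$

where $z$ is a new innermost existential variable. With $y_1=-1$ the value is $4m$. With $y_1=1$ it is $1+2m+2\operatorname{val}(\varphi)$, which is $4m+1$ if $\varphi$ is true and at most $4m-1$ otherwise. So the market's best first move is $y^*=-1$ if $\varphi$ is true and $y^*=1$ if it is false.

Apply Lemma 3.5 to $\varphi'$. Then $U(-y^*)\ge U(y^*)+2\gamma$. When $\hat y\ne y^*$, we have $(y-y^*)^2\le8+2(y-\hat y)^2$. Together with (9) and $\gamma<1/30$, this gives

$$
U(y)\ge U(y^*)+\gamma(y-y^*)^2/4\qquad\text{for all }y. \tag{12}
$$

Build the market of Theorem 3.3 with $\nu=h=C_2W$, where $C_2$ is a large absolute integer. It has polynomial size. For large $C_2$, we have $\xi\le\gamma/10^4$ and $N\ge\max\{C_2^2,w_1^2\}$.

Here $\rho_1$ is a function of $y=y_1$. Let $\pi$ be the law of $y$ reweighted by $\rho_1/\mathbb E\rho_1$. Its density is proportional to $\rho_1(y)e^{-Nw_1^2y^2/2}$, which by (7) is within a factor $e^{\xi N}$ of $e^{-NU(y)}$. Since $U$ is $8w_1^2$-Lipschitz on $[-2,2]$, we have $\int e^{-NU}\ge e^{-NU(y^*)-1}/(4Nw_1^2)$. By (12), the density satisfies

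$$
\pi(y)\le11N^2\exp\big(2\xi N-\gamma N(y-y^*)^2/4\big). \tag{13}
$$

Where $(y-y^*)^2\ge1/200$, this is at most $11N^2\exp(-\gamma N(y-y^*)^2/8)$. The contribution of that region to $\mathbb E_\pi(y-y^*)^2$ therefore tends to zero as $N\to\infty$. For large $C_2$ we obtain

$$
\mathbb E_\pi(y-y^*)^2\le1/100,\qquad|\mathbb E_\pi y-y^*|\le1/10. \tag{14}
$$

(i) We have $u_0^*=a_0/(2\omega\rho_0)$ and $d_0=\nu w_1y$. So $u_0^*$ has the sign of $\mathbb E_\pi y$, which is $y^*$ by (14).

(ii) Let the liability reveal the first signal. Put $p_0=1+y/2$ and $p_t=1$ for $t\ge1$, and replace $d_0$ by a standard normal variable independent of everything else. The later returns and $\rho_1$ are unchanged. By (2), $\eta_t=-\rho_t$ and $\zeta_t=\rho_t$ for $t\ge1$. At $t=0$, all expectations that are linear in $d_0$ vanish, so

$$
\rho_0=\mathbb E\rho_1,\qquad\eta_0=-\mathbb E[p_0\rho_1],\qquad\zeta_0=\mathbb E[p_0^2\rho_1].
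$$

Hence $E_{\min}=-\mathbb E_\pi y/2$. By (14), this is at least $0.45$ if $\varphi$ is true and at most $-0.45$ otherwise.

(iii) In the same market, $V_{\min}=\mathbb E[\rho_1]\operatorname{Var}_\pi(y)/4$. A density bounded by $L$ has variance at least $1/(12L^2)$. So (13) and (14) give $e^{-4\xi N}/(CN^4)\le\operatorname{Var}_\pi(y)\le1$. By the last assertion of Theorem 3.3,

$$
|\log V_{\min}+NU(y^*)|\le5\xi N+C\log N\le\gamma N/2
$$

for large $C_2$. Now $U(y^*)=c_{\varphi'}+8\gamma m$ if $\varphi$ is true, and it is smaller by at least $2\gamma$ otherwise. The two ranges of $V_{\min}$ are thus separated by a factor $e^{\gamma N}$, which exceeds $5$ for large $C_2$. ∎

### A.3 The Proof of Theorem 3.12

Take a market constructed in Theorem 3.7, with phases of lengths $T_1$ and $T_2$, so that $T=T_1+T_2$. Write the conditional mean in period $j$ of its second phase as $\vartheta_j=\sum_{s<T_1}k_{js}\varepsilon_s$, for $1\le j\le T_2$. We have $|k_{js}|\le3/\nu\le1$.

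Put $T'=(T_2+1)T_1$ and $\bar t_j=(j+1)T_1-1$, and let $\Lambda$ be a large integer. Define a kernel $g$ by $g(\bar t_j-s)=\Lambda^jk_{js}$ for $0\le s<T_1$, and by $g(i)=0$ for $i<T_1$. Put $B_t=0$ for $t<T_1$, $B_{\bar t_j}=\Lambda^j$, and $B_t=\Lambda^{T_2+1}$ at all other times. The new market has horizon $T'$ and returns

$$
d_t^1=B_t+\varepsilon_t,\qquad d_t^2=m_t+\varepsilon_t',\qquad m_t=\sum_{0\le s<t}g(t-s)\varepsilon_s .
$$

With $q=2T'$, these returns satisfy the autoregression

$$
d_t^1=\tfrac12d_{t-q}^1+\varepsilon_t,\qquad d_t^2=\sum_{i=1}^{T'-1}g(i)d_{t-i}^1+\tfrac12d_{t-q}^2+\varepsilon_t' .
$$

Its initial values are $d_s=0$ for $-T'\le s<0$, together with $d_{t-q}^1=2B_t$ and $d_{t-q}^2=-2\sum_{0\le s<t}g(t-s)B_s$ for $0\le t<T'$. Its characteristic determinant is $(1-z^q/2)^2$, so it is stable.

Let $\rho_t$ and $\rho_t'$ be given by (1) in the old and new markets, and let $\mathcal B_t$ denote the step of (1) in the new market. Define

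$$
\bar\rho_t=\prod_{s=t}^{T'-1}B_s^{-2}\prod_{j:\,\bar t_j\ge t}(1+\vartheta_j^2)^{-1}\quad(t\ge T_1),\qquad\bar\rho_t=\rho_t\prod_{s=T_1}^{T'-1}B_s^{-2}\quad(t\le T_1).
$$

The two definitions agree at $t=T_1$. With $X_t=1+\sum_{s<t}|\varepsilon_s|$, we claim that

$$
\big|\log(\mathcal B_t\bar\rho_{t+1}/\bar\rho_t)\big|\le X_t/\Lambda. \tag{15}
$$

For $t<T_1$ the second asset is independent centered noise, so the left side is zero. For $t\ge T_1$, Remark 2.2 gives $\mathcal B_t\bar\rho_{t+1}=\bar\rho_{t+1}/(1+B_t^2+m_t^2)$. The ratio $m_t/B_t$ is within $(X_t-1)/\Lambda$ of $\vartheta_j$ if $t=\bar t_j$, and within the same distance of zero at the other times. Since $\log(1+x^2)$ is $1$-Lipschitz and $B_t^{-2}\le1/\Lambda$, (15) follows.

We next bound the propagation of these errors. The function $\log\bar\rho_{t+1}$ does not involve the variables $\varepsilon'_s$, and it is $T$-Lipschitz in $\varepsilon_t$. Indeed, for $t\ge T_1$ it does not depend on $\varepsilon_t$. For $t<T_1$, the function $\log\rho_{T_1}$ is $T_2$-Lipschitz in each first-phase noise, and Remark 2.2 carries this property backward.

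Let $Y$ be a nonzero affine function of $(\varepsilon_t,\varepsilon_t')$. Then $\mathbb E_tY^4\le3(\mathbb E_tY^2)^2$, so $\mathbb E_t[e^{\lambda|\varepsilon_t|}Y^2]\le3e^{\lambda^2}\mathbb E_tY^2$ for $\lambda\ge0$. By Jensen's inequality, also $\mathbb E_t[e^{-\lambda|\varepsilon_t|}Y^2]\ge\mathbb E_tY^2/(3e^{\lambda^2})$. Hence

$$
\frac{\mathbb E_t[e^{|\varepsilon_t|}\bar\rho_{t+1}Y^2]}{\mathbb E_t[\bar\rho_{t+1}Y^2]}\le\frac{\mathbb E_t[e^{(T+1)|\varepsilon_t|}Y^2]}{\mathbb E_t[e^{-T|\varepsilon_t|}Y^2]}\le e^{CT^2}.
$$

Let $0\le\kappa\le1$. By Jensen's inequality again, multiplying $\bar\rho_{t+1}$ by $e^{\pm\kappa|\varepsilon_t|}$ changes $\log\mathbb E_t[\bar\rho_{t+1}Y^2]$ by at most $CT^2\kappa$, uniformly in $Y$. The same is therefore true of $\log\mathcal B_t\bar\rho_{t+1}$. Together with (15) and monotonicity, this shows that

$$
|\log(\rho_{t+1}'/\bar\rho_{t+1})|\le\kappa X_{t+1}\quad\Longrightarrow\quad|\log(\rho_t'/\bar\rho_t)|\le\big((1+CT^2)\kappa+\Lambda^{-1}\big)X_t .
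$$

Start from $\kappa=0$ at time $T'$, and take $\Lambda=\lceil2+CT^2\rceil^{T'}$. Then $\kappa$ never exceeds $1$, and all input numbers have polynomial length. We conclude that $\rho_0'$ is within a factor $e$ of $\rho_0\prod_{s=T_1}^{T'-1}B_s^{-2}$. The product is known, so an approximation of $1/\rho_0'$ within a factor $2$ decides the problem in Theorem 3.7. ∎
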